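# Integration below the Monte Carlo cost with trace class data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic average needs of the order of $\varepsilon^{-2}$ operations to compute a posterior expectation to accuracy $\varepsilon$. We determine when the structure of a Data Augmentation (DA) algorithm allows this total cost to be reduced. We consider methods that start from one stationary draw and know upper bounds $\Lambda_i<1$ for the nontrivial eigenvalues of the Markov operator. They may only simulate from the two conditional distributions and evaluate, at simulated points, one conditional density, the unnormalized target, a bounded integrand and its conditional mean. In the worst case over DA chains obeying the bounds, cost $o(\varepsilon^{-2})$ is achievable if and only if $\sum_i\Lambda_i<\infty$. The same threshold holds for the normalizing constant. The cost includes all arithmetic, and no smoothness or eigenfunction condition is needed. If $\Lambda_i$ decays faster than every power, the optimal cost is $\varepsilon^{-1-o(1)}$. This upper bound covers the Pólya-Gamma sampler with a normal prior, for each fixed data set. If $\Lambda_i\asymp i^{-\alpha}$ with $1<\alpha\le3$ and the eigenfunctions obey a pointwise bound, the optimal number of simulations and evaluations for the normalizing constant is $\varepsilon^{-4/(\alpha+1)}$, up to logarithmic factors.

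**MSC subject classifications:** Primary 60J22; secondary 62F15, 65C05.

**Keywords:** Data Augmentation, trace class operators, normalizing constants, bridge sampling, complexity of integration.

## 1. Introduction

Most Markov chain Monte Carlo (MCMC) computations are run to obtain one of two numbers. Let $\Pi$ be a distribution with density $\pi=\eta/c$, where $\eta$ can be evaluated and $c$ is unknown. One number is an expectation $\Pi g=\int g\,d\Pi$. The other is $c$, which in Bayesian problems is the marginal likelihood. If the chain has a spectral gap, an ergodic average estimates $\Pi g$ to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$. A larger gap improves the constant in this bound and leaves the exponent unchanged.

For Data Augmentation (DA) algorithms, much more than a gap is often known. Many DA operators are trace class, meaning that their eigenvalues are summable; see the survey of Roy, Khare and Hobert (2024). This property has been used to compare samplers (Khare and Hobert, 2011) and to estimate the gap (Qin, Hobert and Khare, 2019). Building on Adamczak and Bednorz (2015), Chakraborty and Khare (2017) used it to estimate the entire spectrum from conditional densities evaluated at pairs of simulated points. They noticed that their random matrix also yields a consistent estimator of $1/c$, and asked how it compares with methods such as bridge sampling. Their remark suggests a broader question. What does the entire spectrum say about the cost of computing $c$ and $\Pi g$?

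Conditional densities have long been used for integration (Gelfand and Smith, 1990; Chib, 1995; Frühwirth-Schnatter, 2004). The closest earlier work is that of Kong, McCullagh, Meng, Nicolae and Tan (2003), continued by Tan (2008). They observed that $n$ iterations can give a normalizing constant with error of order $1/n$. Their estimator uses $n^2$ density evaluations, so in terms of work this is again the Monte Carlo rate. The full estimator of Schuster and Klebanov (2021) also has quadratic cost.

Other fast methods need additional structure. Control functionals (Oates, Girolami and Chopin, 2017) use gradients and smoothness. Kernel quadrature turns eigenvalue decay into small integration error (Bach, 2017; Hayakawa, Oberhauser and Lyons, 2022; Epperly and Moreno, 2023), but it evaluates a positive definite kernel. The natural kernel for a DA chain involves its transition density, which is usually intractable.

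In this paper we count every simulation, density evaluation and arithmetic operation. We work in the black-box model of Section 2, which assumes a stationary start, known eigenvalue bounds $\Lambda_i$, and a bounded $g$ with computable conditional mean. Costs are worst cases over all DA chains obeying the bounds. We prove the following.

(i) Each of $\Pi g$ and $c$ can be computed at cost $o(\varepsilon^{-2})$ **if and only if** $\sum_i\Lambda_i<\infty$. If the sum diverges, ergodic averaging is optimal in order for $\Pi g$, and no finite budget determines $c$ to relative error below $1/3$.

(ii) If the sum converges, the cost is $O(\varepsilon^{-1}D(1/\varepsilon)^4)$, where $D(M)=1+\sum_i\log(1+M\Lambda_i)$. For decay faster than every power, this is $\varepsilon^{-1-o(1)}$, and the exponent $1$ is optimal.

(iii) If $\Lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, computing $c$ takes at least of the order of $\varepsilon^{-4/(\alpha+1)}$ simulations and evaluations. This is attained up to logarithms when $\alpha\le3$ and the eigenfunctions obey a pointwise bound.

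The state spaces are arbitrary, and their dimension enters (i) and (ii) only through the eigenvalues.

Section 2 sets up the model and reviews the usual mixture estimator. Section 3 presents our method, and Section 4 gives the lower bounds. Section 5 treats two examples, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. The Mixture Method and Its Cost

Let $(X,Z)$ have marginal laws $\Pi$ and $\Pi^*$, and joint density $r(x,z)$ with respect to $\Pi\otimes\Pi^*$. Thus $r$ integrates to one in each variable, and $f_{X\mid Z}(x\mid z)=r(x,z)\pi(x)$. The DA algorithm alternates between draws of $Z\mid X$ and $X\mid Z$. Although $r$ is unknown, we can evaluate
$$s(x,z)=\frac{f_{X\mid Z}(x\mid z)}{\eta(x)}=\frac{r(x,z)}{c}.$$

Put $Pg(z)=E[g(X)\mid Z=z]$. The $X$ chain has operator $K=P^*P$, and the $Z$ chain has operator $PP^*$ (Liu, Wong and Kong, 1994). For compact $K$, let $1=\lambda_0\ge\lambda_1\ge\cdots\ge0$ be its eigenvalues. Let $\phi_i$ and $\psi_i$ be the corresponding orthonormal singular functions of $P$, with $\phi_0=\psi_0=1$.

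An *envelope* is a nonincreasing nonnegative sequence $\Lambda=(\Lambda_i)_{i\ge1}$ with $0<\Lambda_1<1$. Let $\mathcal D(\Lambda)$ be the class of DA chains with compact $K$ and $\lambda_i\le\Lambda_i$ for all $i\ge1$. Write
$$\tau=\frac{2}{1-\Lambda_1},\qquad T=1+\sum_{i\ge1}\Lambda_i,\qquad D(M)=1+\sum_{i\ge1}\log(1+M\Lambda_i).$$

**The model.** A method knows $\Lambda$ and $\varepsilon$, and receives one draw from $\Pi$. It may adaptively make the following *calls*:

1. Draw $Z$ given a stored $x$, or $X$ given a stored $z$, and store the result.
2. Evaluate $f_{X\mid Z}(x\mid z)$, $\eta(x)$, $g(x)$ or $Pg(z)$ at stored points.

It has no other access to the points or the model. Its *cost* is the number of calls plus the number of real arithmetic operations, including comparisons, square roots and uniform random numbers.

Let $C_E(\varepsilon)$ be the least deterministic budget for which some method achieves $|\hat\theta-\Pi g|\le\varepsilon$ with probability at least $0.9$, for every chain in $\mathcal D(\Lambda)$ and every $|g|\le1$. Define $C_N(\varepsilon)$ in the same way for the goal $|\hat c/c-1|\le\varepsilon$. Let $Q_E\le C_E$ and $Q_N\le C_N$ be the corresponding budgets when only calls are counted.

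The following facts are standard.

**Lemma 2.1.** *Consider a stationary chain in $\mathcal D(\Lambda)$, where $T<\infty$.*

*(a) $r=\sum_{i\ge0}\sqrt{\lambda_i}\,\phi_i\otimes\psi_i$ in $L^2(\Pi\otimes\Pi^*)$, and $\|r\|^2\le T$.*

*(b) The average of a function $f$ over $n$ successive states of the $X$ chain, or of the $Z$ chain, has variance at most $\tau\operatorname{var}(f)/n$.*

*(c) The joint law of two parts of the run separated by $\ell\ge1$ transitions of the $X$ chain is within $T\Lambda_1^{\ell-1}$, in total variation, of the product of their laws.*

Given iterates $Z_1,\dots,Z_n$ and a probability vector $w\in\mathbb R^n$, let $F_w$ be the distribution with density $\sum_jw_jf_{X\mid Z}(\cdot\mid Z_j)$. Put
$$s_w(x)=\sum_jw_js(x,Z_j),\qquad q_w=c\,s_w=\frac{dF_w}{d\Pi}.$$
The uniform vector $u$ gives the mixture of Gelfand and Smith (1990). Applying Lemma 2.1(b) to $r(x,\cdot)$ and integrating over $x$ gives
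$$E\int(q_u-1)^2\,d\Pi\le \tau T/n.\tag{1}$$

Bridge sampling (Bennett, 1976; Meng and Wong, 1996) between $F_u$ and $\Pi$ with $m$ draws therefore has squared error of order at most $1/(nm)$. It also takes $nm$ evaluations, so this bound gives no gain. We need a mixture for which the number of components times the squared distance from $\Pi$ tends to zero, and we need to find it cheaply.

## 3. A Pivoted Thinning Method for DA Markov Chains

We thin $F_u$ to a few components while keeping its density unchanged at a list of points, called pivots. We then search at random for a point where the thinned mixture is inaccurate. If one is found, it becomes a pivot and the thinning is repeated.

### 3.1 Thinning under linear constraints

The first lemma builds on the cube method of Deville and Tillé (2004) and the sub-isotropic rounding of Bansal (2019). The factor $1/t$ in (2) is what lets us reach every summable envelope.

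**Lemma 3.1.** *Let $w\in[0,\infty)^n$ have total mass $W>0$ and at most $6t$ nonzero entries. Let $V\subseteq\mathbb R^n$ contain the constants and be spanned by at most $t$ vectors, known on the support of $w$. In $O(t^4)$ operations one can draw $w'\ge0$, supported on at most $3t$ points of that support, such that $Ew'=w$, $w'-w\perp V$ and*
$$E\Big(\sum_j(w_j'-w_j)y_j\Big)^2\le\frac{8W}{t}\sum_jw_jy_j^2\qquad(y\in\mathbb R^n).\tag{2}$$

We apply it repeatedly, in the spirit of Litterer and Lyons (2012) and Shetty, Dwivedi and Mackey (2022). Let $\operatorname{dist}_n$ denote distance for the inner product $\langle y,y'\rangle_n=n^{-1}\sum_jy_jy_j'$.

**Lemma 3.2.** *Let $n$ be a power of two, and let $V$ contain the constants and be spanned by at most $t$ known vectors. In $O(nt^3)$ operations one can draw a probability vector $w$ with at most $3t$ nonzero entries, such that $Ew=u$ and*
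$$E\Big(\sum_j(w_j-u_j)y_j\Big)^2\le\frac{16}{t}\operatorname{dist}_n(y,V)^2\qquad(y\in\mathbb R^n).$$

### 3.2 The method and its cost

**Algorithm 3.1** (Pivoted thinning, with integer parameters $M,n,t,L,m$).

*Step 0.* Run the chain to obtain $Z_1,\dots,Z_n$. Draw $X^\circ\sim F_u$ and compute $s_0=s_u(X^\circ)$. Let $V$ be the space of constant vectors.

*Step 1.* Perform at most $t$ rounds of the following. Report failure if none of them leads to Step 2.

- Draw $w$ as in Lemma 3.2, and define
$$b(x)=\frac{s_w(x)-s_0}{s_w(x)+s_0}\in[-1,1].$$
- Draw $ML$ independent points from $(F_u+F_w)/2$. Mark each point $x$ with probability $b(x)^2$.
- If at most $L$ points are marked, go to Step 2. Otherwise take the first marked point $x$ as a pivot, and enlarge $V$ by the vector $(s(x,Z_j))_{j\le n}$.

*Step 2.* Continue the chain, discard $\lceil\tau\log(100T)\rceil+2$ iterations, and let $\hat\Pi$ be the empirical distribution of the next $m$ states of the $X$ chain. Let $\hat F$ be the empirical distribution of $m$ independent draws from $F_w$.

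*Step 3.* Put $\hat R=(1+\hat\Pi b)/(1-\hat Fb)$, and return
$$\hat c=\frac1{\hat R\,s_0},\qquad \hat\theta=\hat R\Big\{\sum_jw_jPg(Z_j)-\hat F(gb)\Big\}-\hat\Pi(gb).$$

**Theorem 3.1.** *There is an absolute constant $A_0$ with the following property. Let $\Lambda$ be a summable envelope, $0<\varepsilon<1$ and $M\ge100$. Let $n$ be the least power of two exceeding $12000\,\tau TM$, and put*
$$t=\lceil100D(256M)\rceil,\qquad L=\lceil4\log(100t)\rceil,\qquad m=\Big\lceil\frac{A_0\tau}{M\varepsilon^2}\Big\rceil .$$
*For every chain in $\mathcal D(\Lambda)$ and every $|g|\le1$, with probability at least $0.9$, Algorithm 3.1 gives both*
$$|\hat\theta-\Pi g|\le\varepsilon\quad\text{and}\quad|\hat c/c-1|\le\varepsilon.$$
*With $D=D(M)$ and absolute implied constants, its cost is*
$$O\Big(\tau TMD^4+\frac{\tau D}{M\varepsilon^2}\Big),\tag{3}$$
*and its number of calls is $O\big(\tau TMD+MD^2\log(2D)+\tau D/(M\varepsilon^2)\big)$.*

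**Corollary 3.1.** *Let $\Lambda$ be summable. Let $(C,Q)$ denote either $(C_E,Q_E)$ or $(C_N,Q_N)$. As $\varepsilon\to0$:*

*(a) $C(\varepsilon)=o(\varepsilon^{-2})$.*

*(b) $C(\varepsilon)=O(\tau T\varepsilon^{-1}D(1/\varepsilon)^4)$.*

*(c) If $\Lambda_i=O(i^{-\alpha})$ with $\alpha>1$, then*
$$C(\varepsilon)=O\big(\varepsilon^{-(2\alpha+8)/(2\alpha+3)}\big),\qquad Q(\varepsilon)=O\big(\varepsilon^{-(2\alpha+4)/(2\alpha+1)}\log(1/\varepsilon)\big).$$

*Remark 3.1.* Steps 0 to 2 do not involve $g$, so one run serves many integrands. Enlarging the numerical constants makes the failure probability as small as desired. The stationary start can therefore be replaced by any initial law with a known bound on its density with respect to $\Pi$.

*Remark 3.2.* Unbounded integrands can also be treated. If $\Pi|g|^{2k}\le1$ for some $k>1$, the accuracy statement of Theorem 3.1 holds once $m$ is multiplied by a constant times $(tM)^{1/k}$; see Appendix B. Hence, if $\Lambda$ decays faster than every power, a fixed $g$ with all moments finite and computable $Pg$ can be integrated at cost $\varepsilon^{-1-o(1)}$.

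## 4. Optimality

### 4.1 The trace class threshold

**Theorem 4.1.** *Let $\Lambda$ be any envelope. There is $a>0$ such that the following hold for all small $\varepsilon$.*

*(a) $Q_E(\varepsilon)\ge a/\varepsilon$ and $Q_N(\varepsilon)\ge a/\varepsilon$.*

*(b) If $\sum_i\Lambda_i=\infty$, then $Q_E(\varepsilon)\ge a/\varepsilon^2$. Moreover $Q_N(\varepsilon)=\infty$ for every $\varepsilon<1/3$.*

Combining this with Corollary 3.1 gives our main result.

**Theorem 4.2.** *In the model of Section 2, for every envelope $\Lambda$,*
$$C_E(\varepsilon)=o(\varepsilon^{-2})\iff C_N(\varepsilon)=o(\varepsilon^{-2})\iff\sum_i\Lambda_i<\infty .$$
*If $\Lambda_i=O(i^{-\alpha})$ for every $\alpha$, then $C_E(\varepsilon)$ and $C_N(\varepsilon)$ are both $\varepsilon^{-1-o(1)}$.*

*Remark 4.1.* The necessity statement concerns the class $\mathcal D(\Lambda)$. An individual chain that is not trace class may still have an easy target. The theorem says that no condition consisting only of weaker eigenvalue bounds, such as the Hilbert–Schmidt envelope $1/(i+1)$, guarantees a gain.

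### 4.2 Polynomial decay

For $\Lambda_i\asymp i^{-\alpha}$, consider the additional condition
$$\sup_x\sum_{i:\lambda_i\ge y}\phi_i(x)^2\le By^{-1/\alpha},\qquad\sup_z\sum_{i:\lambda_i\ge y}\psi_i(z)^2\le By^{-1/\alpha}\qquad(0<y\le1).\tag{4}$$
It holds for some $B$ if the singular functions are uniformly bounded. Let $Q_N^B\le Q_N$ be the number of calls needed when $\mathcal D(\Lambda)$ is restricted to chains satisfying (4).

**Theorem 4.3.** *Let $\Lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, and fix a sufficiently large $B$. For small $\varepsilon$:*

*(a) $Q_N(\varepsilon)\ge Q_N^B(\varepsilon)\ge a\,\varepsilon^{-4/(\alpha+1)}$ for some $a>0$.*

*(b) If $\alpha\le3$, then $Q_N^B(\varepsilon)\le\varepsilon^{-4/(\alpha+1)}\{\log(1/\varepsilon)\}^{O(1)}$.*

Under (4), the optimal exponent for the number of calls thus falls continuously from $2$ to $1$ as $\alpha$ rises from $1$ to $3$.

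## 5. Illustrations

### 5.1 The normal-normal chain

The toy chain examined by Chakraborty and Khare (2017) has $\lambda_i=2^{-i}$ (Diaconis, Khare and Saloff-Coste, 2008). Here $D(M)=O(\log^2M)$. Every DA chain with this spectrum therefore permits integration at cost $O(\varepsilon^{-1}\log^8(1/\varepsilon))$, with an absolute constant, whatever its state space.

### 5.2 The Pólya-Gamma sampler

Consider logistic regression with responses $y\in\{0,1\}^N$, an $N\times p$ design matrix $U$, and a $\mathrm N_p(\beta_0,\Sigma_0)$ prior for $\beta$. Put
$$\mu=U^T(y-\tfrac12\mathbf 1)+\Sigma_0^{-1}\beta_0,\qquad J(\omega)=U^T\operatorname{diag}(\omega)U+\Sigma_0^{-1}.$$
Let $G$ be the law of $N$ independent Pólya-Gamma$(1,0)$ variables. The sampler of Polson, Scott and Windle (2013) is the DA algorithm for the joint law proportional to
$$\exp\{\beta^T\mu-\tfrac12\beta^TJ(\omega)\beta\}\,d\beta\,dG(\omega).\tag{5}$$
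Chakraborty and Khare (2017) proved that it is trace class, so Corollary 3.1(a) applies. A crude eigenvalue bound gives much more.

**Theorem 5.1.** *For every data set and every proper normal prior, there are $A,a>0$ such that $\lambda_i\le A\exp(-a\,i^{1/(2p)})$. Consequently, Algorithm 3.1 computes the marginal likelihood to relative error $\varepsilon$, with probability at least $0.9$, at cost*
$$O\big(\varepsilon^{-1}\{\log(1/\varepsilon)\}^{8p+4}\big).$$
*The same bound holds for $\Pi g$ when $g$ is bounded and $Pg$ is computable. The constants depend on the data and the prior.*

Since $\beta\mid\omega$ is normal, this covers posterior probabilities of half-spaces. By Remark 3.2, each posterior moment can be computed at cost $\varepsilon^{-1-o(1)}$.

## 6. Discussion

The spectral gap controls the constant in the error of an ergodic average. The rest of the spectrum determines whether the exponent can be improved, and in our model the threshold is exactly summability. A proof that a DA chain is trace class therefore also shows that its integrals can be computed below the Monte Carlo cost, provided the calls of Section 2 are available.

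These are results about small $\varepsilon$. Our numerical constants are large, and $T$ and $D$ can grow exponentially with dimension, so we make no claim about running times at moderate accuracy. The lower bounds do not cover methods that use gradients or the geometry of the state space.

One quantitative question remains open. For $\Lambda_i\asymp i^{-\alpha}$, $\alpha>1$, without condition (4), we have only placed the exponent of $Q_N$ between $\max\{1,4/(\alpha+1)\}$ and $(2\alpha+4)/(2\alpha+1)$.

# Appendix

The letters $A$ and $a$ denote positive constants that may change from line to line.

## A. Proofs for Section 2

*Proof of Lemma 2.1.* Since $P^*P$ is trace class, $P$ is Hilbert–Schmidt. Its kernel is $r$, and (a) is its singular value decomposition. For (b), the autocovariance at lag $j$ is at most $\Lambda_1^j\operatorname{var}(f)$. For (c), the Markov property reduces the claim to the pair $(X_0,X_\ell)$. Its density with respect to $\Pi\otimes\Pi$ is at $L^2$ distance $(\sum_{i\ge1}\lambda_i^{2\ell})^{1/2}\le T\Lambda_1^{\ell-1}$ from $1$. $\square$

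## B. Proofs for Section 3

*Proof of Lemma 3.1.* Call $j$ active if $0<w_j<W/t$. While the number $N$ of active coordinates exceeds $2t$, we make the following move on those coordinates only.

Let $S=\operatorname{diag}(\sqrt{w_j})$. Let $\Gamma$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $SV$, with $V$ restricted to the active coordinates. Then $\operatorname{tr}\Gamma\ge N-t\ge N/2$. For each $j$ with $\Gamma_{jj}>0$, put $\delta^j=S\Gamma e_j$. This vector is orthogonal to $V$, and its $j$th coordinate is $\sqrt{w_j}\,\Gamma_{jj}$.

Let $h_j^\pm>0$ be the largest $h$ for which all active coordinates of $w\pm h\delta^j$ lie in $[0,W/t]$. Coordinate $j$ alone gives
$$h_j^-\le\frac{\sqrt{w_j}}{\Gamma_{jj}},\qquad h_j^+\le\frac{W/t}{\sqrt{w_j}\,\Gamma_{jj}}.$$
By the Cauchy–Schwarz inequality, $\sum_j\Gamma_{jj}^2\ge N/4$. Therefore
$$\gamma:=\Big(\sum_j\frac1{h_j^+h_j^-}\Big)^{-1}\le\frac{W/t}{\sum_j\Gamma_{jj}^2}\le\frac{2W}{t^2}.$$

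Choose $j$ with probability $\gamma/(h_j^+h_j^-)$. Add $h_j^+\delta^j$ to $w$ with probability $h_j^-/(h_j^++h_j^-)$, and otherwise subtract $h_j^-\delta^j$. The move has conditional mean zero and conditional covariance
$$\gamma\sum_j\delta^j(\delta^j)^T=\gamma S\Gamma S\preceq\frac{2W}{t^2}\operatorname{diag}(w).$$

Every move makes at least one coordinate inactive, so there are at most $4t$ moves. The weights form a martingale, and summing the variances of the moves gives (2). Total mass is preserved because $V$ contains the constants. At the end, at most $2t$ coordinates are active and at most $t$ are at least $W/t$. Each move takes $O(t^3)$ operations. $\square$

*Proof of Lemma 3.2.* Place mass $1/n$ at each leaf of a binary tree. Working upwards, join the weights of sibling blocks, and apply Lemma 3.1 whenever more than $3t$ of them are nonzero. There are $O(n/t)$ applications.

Their increments are martingale differences. By (2) and unbiasedness, the blocks of mass $W$ together contribute at most $(8W/t)\langle y,y\rangle_n$ to the variance. Sum over $W=1,\frac12,\frac14,\dots$. Finally, since $w-u\perp V$, we may first subtract from $y$ its projection onto $V$. $\square$

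*Proof of Theorem 3.1.* We divide the proof into five parts.

**1. The initial mixture.** Put $\kappa=cs_0=q_u(X^\circ)$, which is positive almost surely. Then $b=(q_w-\kappa)/(q_w+\kappa)$. Let $\chi=\int(q_u-1)^2d\Pi$ and $\delta=1/(40M)$. Since $q_u\le1+|q_u-1|$,
$$\Pr\{(\kappa-1)^2>\delta\mid Z_1,\dots,Z_n\}=\int q_u\mathbf 1\{(q_u-1)^2>\delta\}\,d\Pi\le2\chi/\delta .$$
By (1), $E\chi\le\delta/300$. Hence the event
$$\mathcal E=\{\chi\le\delta,\ (\kappa-1)^2\le\delta\}$$
has probability at least $0.99$. On $\mathcal E$ we have $\frac12\le\kappa\le\frac32$, and the function $e=q_u-\kappa$ satisfies $\Pi e^2=\chi+(\kappa-1)^2\le2\delta$.

**2. The number of rounds.** Condition on Step 0 and assume $\mathcal E$. Given $w$, a test point is marked and located at $x$ with sub-probability density $p=\frac12(q_u+q_w)b^2$ with respect to $\Pi$. Since $q_u\le\kappa+|e|\le2\kappa+e^2/2$,
$$p\le\frac{(q_w-\kappa)^2}{q_w+\kappa}+\frac{e^2}4\le4(q_w-q_u)^2+5e^2.\tag{A1}$$
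By Markov's inequality, more than $L$ points are marked with probability at most $M\,\Pi p$. Given this event, the first marked point has density $p/\Pi p$. So, given $w$, the sub-probability density of the new pivot is at most $Mp$.

Write $\mathbf r(x)=(r(x,Z_j)-1)_{j\le n}$. If $x_1,\dots,x_{\ell-1}$ are the earlier pivots, then $V$ contains the constants and all the vectors $\mathbf r(x_i)$. Put
$$\rho_\ell(x)=\operatorname{dist}_n\big(\mathbf r(x),\operatorname{span}\{\mathbf r(x_i):i<\ell\}\big).$$
Average (A1) over $w$ using Lemma 3.2. Given the past, the sub-probability density of the $\ell$th pivot is at most $(64M/t)\rho_\ell^2+5Me^2$. The conditional probability of failure is thus at most
$$\int\prod_{\ell=1}^t\Big\{\frac{64M}t\rho_\ell(x_\ell)^2+5Me(x_\ell)^2\Big\}\,d\Pi(x_1)\cdots d\Pi(x_t).\tag{A2}$$

We bound this by comparing with volumes, an idea from the adaptive sampling analysis of Deshpande and Vempala (2006). Expand the product, and let $I$ be the set of indices at which the first term is chosen. Dropping the indices outside $I$ from the spans only increases the distances. By Gram–Schmidt,
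$$\prod_{\ell\in I}\rho_\ell(x_\ell)^2\le\det\big[\langle\mathbf r(x_i),\mathbf r(x_j)\rangle_n\big]_{i,j\in I}.$$

Let $H=n^{-1}\int\mathbf r\mathbf r^Td\Pi$, and let $\mathsf e_k(H)$ be the sum of its principal minors of order $k$. If $|I|=k$, the Cauchy–Binet formula and its integral version show that the last determinant has integral $k!\,\mathsf e_k(H)$. Also $5M\,\Pi e^2\le\frac14$. So (A2) is at most
$$\sum_{k=0}^t\binom tk4^{-(t-k)}\Big(\frac{64M}t\Big)^kk!\,\mathsf e_k(H)\le4^{-t}\det(\mathrm{Id}+256MH).\tag{A3}$$

The nonzero eigenvalues of $H$ are those of the operator
$$\frac1n\sum_j\{r(\cdot,Z_j)-1\}\otimes\{r(\cdot,Z_j)-1\}$$
on $L^2(\Pi)$, whose mean is $\sum_{i\ge1}\lambda_i\phi_i\otimes\phi_i$. Apply Jensen's inequality for $\log\det$ to its compressions to $\operatorname{span}(\phi_1,\dots,\phi_k)$, and let $k$ increase. This gives
$$E\log\det(\mathrm{Id}+256MH)\le D(256M)\le t/100 .$$
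With probability at least $0.99$, therefore, the right side of (A3) is at most $(\mathrm e/4)^t<0.01$.

**3. The accepted mixture.** In a round with $\Pi p>2/M$, the number of marks is binomial with mean above $2L$. By the Chernoff bound it is at most $L$ with probability at most $\exp(-L/4)\le1/(100t)$. Combining this with Parts 1 and 2, with probability at least $0.96$ the event $\mathcal E$ holds and Step 2 is reached with $\Pi p\le2/M$. In that case
$$F_wb^2\le\frac4M,\qquad\Pi b^2\le2F_ub^2+\Pi(q_u<\tfrac12)\le\frac8M+4\chi\le\frac9M.\tag{A4}$$

**4. The estimators.** The identity $(1-b)q_w=\kappa(1+b)$ gives
$$\frac1\kappa=\frac{1+\Pi b}{1-F_wb},\qquad\Pi g=\frac1\kappa\{F_wg-F_w(gb)\}-\Pi(gb).\tag{A5}$$
Here $F_wg=\sum_jw_jPg(Z_j)$ is known exactly, and $c=\kappa/s_0$. Step 3 replaces the four remaining integrals in (A5) by averages.

By Lemma 2.1(c), at a price of $0.01$ in probability we may treat the states defining $\hat\Pi$ as an independent stationary run. By (A4) and Lemma 2.1(b), each of the four averages is then conditionally unbiased, with variance at most $9\tau/(Mm)\le9\varepsilon^2/A_0$.

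Since $M\ge100$, (A4) also gives $|\Pi b|,|F_wb|\le0.3$. Thus $\hat\theta$ and $\hat c/c$ are Lipschitz functions of the four averages in a fixed neighbourhood of their means, with an absolute Lipschitz constant. For large $A_0$, Chebyshev's inequality makes both errors at most $\varepsilon$ with conditional probability at least $0.99$. The total failure probability is at most $0.06$.

**5. The cost.** Step 0 and the discarded iterations cost $O(n)$. Each round takes $O(n+MLt)$ calls and $O(nt^3+MLt)$ other operations. The rest costs $O(mt)$. Since $D(256M)\le256D(M)$, we have $t=O(D)$, and both bounds follow. $\square$

*Proof of Corollary 3.1.* We have $M^{-1}\log(1+M\Lambda_i)\le\Lambda_i$, so $D(M)/M\to0$ by dominated convergence. For each fixed $M$, (3) gives $\limsup_{\varepsilon\to0}\varepsilon^2C(\varepsilon)\le A\tau D(M)/M$. This proves (a).

For (b), take $M\asymp1/\varepsilon$. For (c), comparison with an integral gives $D(M)=O(M^{1/\alpha})$. Take $M\asymp\varepsilon^{-2\alpha/(2\alpha+3)}$ for the cost and $M\asymp\varepsilon^{-2\alpha/(2\alpha+1)}$ for the calls. $\square$

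*Proof of Remark 3.2.* Every round has conditional mean $Ew=u$. Summing over rounds, the accepted mixture satisfies $EF_w|g|^{2k}\le t$, so $F_w|g|^{2k}\le100t$ except with probability $0.01$. Hölder's inequality, $|b|\le1$ and (A4) then give
$$F_w(g^2b^2)+\Pi(g^2b^2)\le A(tM)^{1/k}/M.$$
The factor multiplying $1/\kappa$ in (A5) equals $\kappa\Pi\{g(1+b)\}$, which is at most $3$ in absolute value. Part 4 now applies with the enlarged $m$. For the last assertion, take $M\asymp1/\varepsilon$ and $k$ arbitrarily large. $\square$

## C. Proofs for Section 4

Each lower bound uses two instances for which no output is acceptable in both. A successful method must then produce transcripts whose laws are at total variation distance at least $0.8$. Put $\sigma=\sqrt{\Lambda_1}$.

*Proof of Theorem 4.1(a).* Let both spaces be $\{0,1\}$ with counting measure. Put $\nu_1=5\varepsilon/\sigma$ and $\nu_0=1-\nu_1$. For $\xi\in\{0,1\}$, take the unnormalized joint mass function
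$$\nu_x\nu_z+5\varepsilon\xi\,\mathbf 1\{x=z=1\}.$$
Let $\eta$ be its $x$ marginal, and let $g=\mathbf 1\{x=0\}$. The correlation of $X$ and $Z$ lies in $[0,5\varepsilon/\nu_1]=[0,\sigma]$, so both chains belong to $\mathcal D(\Lambda)$.

We have $c=1+5\varepsilon\xi$ and $\Pi g=\nu_0/c$. For small $\varepsilon$, the acceptable outputs are therefore disjoint in either problem. Until a point equal to $1$ is stored, no answer depends on $\xi$. With $Q$ calls, such a point appears with probability at most $(Q+2)\nu_1$ in either instance. Hence $(Q+2)\nu_1\ge0.8$. $\square$

*Proof of Theorem 4.1(b).*

**Construction.** Fix a large integer $L$. Monotonicity gives $\sum_i\Lambda_{iL+1}=\infty$. So there is a finite probability vector $(p_i)$ with
$$0<p_i\le\min\{\Lambda_{iL+1},1/L\}.$$
Take positive integers $L_0,L_1$ with $L_0+L_1\le L$, such that $\theta=L_1/(L_0+L_1)$ satisfies $|\theta-\frac12|\le\sigma/4$.

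Let $Z=(U,(z_{y,i}))$, with $y\in\{0,1\}$, have independent components. Here $U$ is Bernoulli with mean $\frac12+(\theta-\frac12)/\sigma$, and $z_{y,i}$ is uniform on $\{1,\dots,L_y\}$. Given $Z$, let $Y\in\{0,1\}$ equal $U$ with probability $(1+\sigma)/2$, draw $i$ independently from $p$, and put $X=(Y,i,z_{Y,i})$.

Then $\Pr(Y=1)=\theta$, and
$$\pi(y,i,j)=\frac{p_i}{L_0+L_1},\qquad f_{X\mid Z}\big((y,i,j)\mid Z\big)=\Pr(Y=y\mid U)\,p_i\,\mathbf 1\{j=z_{y,i}\}.$$
Take $\eta(y,i,j)=p_i$ and $g=Y$, so that $c=L_0+L_1$ and $\Pi g=\theta$.

**Spectrum.** Split $L^2(\Pi)$ into three kinds of orthogonal subspaces.

- Functions of $Y$ are mapped by $P$ to functions of $U$. They give the eigenvalues $1$ and $\operatorname{corr}(Y,U)^2=\sigma^2\operatorname{var}U/\operatorname{var}Y\le\Lambda_1$.
- Functions of $(Y,i)$ with mean zero given $Y$ are mapped to zero.
- If $f$ is supported on one pair $(y,i)$ and has mean zero in $j$, then $Pf=\Pr(Y=y\mid U)\,p_i\,f(y,i,z_{y,i})$. Hence $\|Pf\|^2\le p_i\|f\|^2$.

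The images of these subspaces are mutually orthogonal. Each $i$ therefore contributes fewer than $L$ eigenvalues, all at most $\Lambda_{iL+1}$. So the chain belongs to $\mathcal D(\Lambda)$.

**Transcripts.** Consider a method with $Q$ calls. Reveal to it the *label* $(Y,i)$ or $U$ of each stored point. The conditional law of a new label depends only on the label of the point from which it is drawn. Call a stored pair $(x,z)$ *linked* if one was drawn from the other.

In an *ideal run*, we answer $f_{X\mid Z}(x\mid z)=0$ for every unlinked pair. All answers are then determined by the labels and links. So the law of the ideal transcript depends on $(L_0,L_1)$ only through $\theta$.

In the ideal run, the indices $i$ of the stored $X$ points are distinct except with probability $(Q+1)^2/L$. Condition on all labels and links, with distinct indices. If $x=(y,i,j)$ and $z$ are unlinked, then $z_{y,i}$ is uniform and independent of $j$. The ideal and real runs therefore agree except with probability $2(Q+1)^2/\min(L_0,L_1)$. For fixed $Q$ and rational $\theta$, this can be made arbitrarily small.

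**Conclusion.** In each comparison below, use the same $L$ and $p$ for both instances. For $c$, compare $(L_0,L_1)=(N,N)$ with $(2N,2N)$, where $N$ is large. The ideal transcripts have the same law, while the constants differ by a factor of two. No finite $Q$ suffices when $\varepsilon<1/3$.

For $\Pi g$, compare $\theta=\frac12$ with a rational $\theta\in(\frac12+2\varepsilon,\frac12+3\varepsilon)$. Only the initial $Y$ and the draws of $U$ given $Y$ depend on $\theta$. They are Bernoulli variables whose means are smooth in $\theta$ and bounded away from $0$ and $1$. By the chain rule, the Kullback–Leibler divergence between the ideal transcripts is at most $A(Q+1)\varepsilon^2$, where $A$ depends only on $\sigma$. Pinsker's inequality completes the proof. $\square$

*Proof of Theorem 4.2.* The equivalences follow from Corollary 3.1(a) and Theorem 4.1(b). The last statement follows from Corollary 3.1(c), with $\alpha$ arbitrarily large, and Theorem 4.1(a). $\square$

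*Proof of Theorem 4.3(a).*

**Construction.** Let $k=\lfloor a_1\varepsilon^{-2/(\alpha+1)}\rfloor$, with $a_1$ a small constant. Let $\gamma$ be the standard Gaussian law on $\{u\in\mathbb R^k:\sum_hu_h=0\}$. Let $\gamma'$ be $\gamma$ conditioned on
$$\max_h|u_h|\le\log k,\qquad|u|^2\le2k,$$
an event of probability $1-o(k^{-3})$. By symmetry, $\gamma'$ is centred and has covariance $\varsigma^2$ times the identity on the hyperplane, where $\varsigma\to1$.

Let $X=(h,u)$ and $Z=(h',v)$ each have the marginal law $\mathrm{Uniform}\{1,\dots,k\}\otimes\gamma'$. Put $\kappa^2=k\Lambda_{2k}/4\asymp k^{1-\alpha}$. For $c\in\{1,1+3\varepsilon\}$, define
$$r(x,z)=1+c\kappa(v_h+u_{h'}).$$
For small $\varepsilon$ this lies in $[\frac12,\frac32]$, and it integrates to one in each variable. Take $\eta\equiv1$ with reference measure $c\,\Pi$. Then
$$f_{X\mid Z}(x\mid z)=1/c+\kappa(v_h+u_{h'}).\tag{A6}$$

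Let $e_1,\dots,e_{k-1}$ be an orthonormal basis of the hyperplane. The nonconstant singular functions on the $X$ side are $\sqrt k\,e_j(h)$ and $\langle u,e_j\rangle/\varsigma$, and similarly on the $Z$ side. All $2k-2$ of them have eigenvalue $c^2\kappa^2\varsigma^2/k\le\Lambda_{2k}$. Their squares, together with $\phi_0^2$, sum to at most $4k$. Both chains thus belong to $\mathcal D(\Lambda)$ and satisfy (4) for large $B$.

**Reduction to a Gaussian problem.** A conditional draw can be simulated by rejection. Propose a fresh point from its marginal law, read the entry $y$ given by (A6), and toss a coin that accepts with probability $cy/2$. The acceptance rate is $\frac12$. If $Q\le k^2/800$, then except with probability $0.01$ the simulation reads at most $k^2/4$ entries. We stop it there.

Now replace $\gamma'$ by $\gamma$, and clip the coin probabilities to $[\frac14,\frac34]$. This changes the law of the transcript by $o(1)$. Reveal all the labels $h,h'$. Given its entry, each coin contributes $O(\varepsilon^2)$ to the divergence between the two instances. Any fixed list of entries is Gaussian, with the same covariance in both instances, and its means all differ by the same $\Delta\le3\varepsilon$.

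**A small shift.** We claim that for any set $S$ of at most $k^2/4$ pairs, the vectors $u,v$ can be translated within the hyperplane so that $v_h+u_{h'}$ increases by $1$ on every pair in $S$. The total squared length of the translations is at most $10|S|$.

The degree of a point is the number of pairs of $S$ containing it. Call a point heavy if its degree exceeds $k/2$. The heavy $Z$ points have at most $k/2$ distinct labels. So there is $\zeta\in[-1,1]^k$, summing to zero, that equals $1$ on those labels. Translate as follows.

- For a heavy $X$ point, add $\zeta$ to $u$.
- For any other $X$ point, add $\zeta_{h'}$ to $u_{h'}$ for each label $h'$ occurring among its partners. Subtract the total evenly from the remaining coordinates.
- For a $Z$ point with label $h'$ that is not heavy, add $1-\zeta_{h'}$ to $v_h$ for each label $h$ occurring among its partners, and compensate in the same way.
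- Leave the heavy $Z$ points unchanged. For them $1-\zeta_{h'}=0$.

On every pair in $S$ the increase is $\zeta_{h'}+(1-\zeta_{h'})=1$. The squared length is at most twice the degree for an $X$ point, and at most eight times the degree for a $Z$ point. This proves the claim.

**Conclusion.** By the claim, the divergence between the two laws of the entries in $S$ is at most $5|S|\Delta^2/\kappa^2$. For Gaussian vectors with a common covariance, the conditional divergence of one coordinate given the earlier ones does not depend on their values. Along any adaptive sequence of pairs, these conditional divergences therefore add up to the divergence for the final set $S$.

By the chain rule, the divergence between the transcripts is at most
$$A\varepsilon^2k^2/\kappa^2\le A\varepsilon^2k^{\alpha+1}\le Aa_1^{\alpha+1}.$$
For small $a_1$, Pinsker's inequality shows that $k^2/800$ calls do not suffice. $\square$

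*Proof of Theorem 4.3(b).* Constants may depend on $\Lambda$ and $B$.

**The method.** Let $d$ be a power of two and $n=d^2$. Take stationary runs $X_1,\dots,X_n$ and $Z_1,\dots,Z_n$, and test points $X_1',\dots,X_d'\sim\Pi$ and $Z'_1,\dots,Z'_d\sim\Pi^*$. By Lemma 2.1(c), gaps of $O(\log d)$ iterations let us treat the two runs and all the test points as independent, at a price of $0.01$ in probability.

For $t=2,4,\dots,d$, let $V_t\subset L^2(\Pi)$ be spanned by $1$ and the functions $s(\cdot,Z_j')$, $j<t$. Let $\Gamma_t$ be the orthogonal projection onto $V_t$, and put $\Gamma_1=0$.

Thin the uniform weights on $X_1,\dots,X_n$ along a tree with four children per node. A block of $t^2$ original points inherits at most $6t$ nonzero weights, and we reduce it by Lemma 3.1 with $V_t$. Call the resulting probability measure $v$. Construct $\Gamma'_t$ and a measure $w$ on the $Z$ side in the same way. Return
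$$\hat c=\Big\{\sum_{i,j}v_iw_js(X_i,Z_j)\Big\}^{-1}.$$
Each level takes $O(n)$ calls, so the total is $O(d^2\log d)$.

**The error.** Condition on the test points. Lemma 2.1(b), inequality (2) with $W=t^2/n$, and orthogonality of martingale increments give
$$E(vf-\Pi f)^2\le\frac An\sum_{t=1,2,4,\dots,d}t\,\|f-\Gamma_tf\|^2\qquad(f\in L^2(\Pi)).$$
The analogous bound holds for $w$, which is conditionally independent of $v$.

Since $r$ integrates to one in each variable, $c/\hat c-1=\{(v-\Pi)\otimes(w-\Pi^*)\}r$. Apply the first bound in $x$. Then apply the second in $z$ to each coefficient in an orthonormal basis of $L^2(\Pi)$. This yields
$$E(c/\hat c-1)^2\le\frac A{n^2}\sum_{t,t'}tt'\,E\big\|\{(\mathrm{Id}-\Gamma_t)\otimes(\mathrm{Id}-\Gamma'_{t'})\}r\big\|^2\le\frac A{n^2}\sum_tt^2\rho(t).\tag{A7}$$
Here $\rho(t)\le T$ is the larger of $E\|r-\Gamma_tr\|^2$ and $E\|r-\Gamma_t'r\|^2$, with each projection acting in its own variable.

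**Bounding $\rho(t)$.** We follow Cohen, Davenport and Leviatan (2013). For large $t$, put $N=t-1$ and $R=N/\{8(\alpha+1)\log t\}$, and choose $y\le1$ with $By^{-1/\alpha}=R$. The vector $\Psi=(\psi_i)_{\lambda_i\ge y}$ has identity second moment matrix, satisfies $|\Psi|^2\le R$, and has dimension at most $R$.

Let $G_N=N^{-1}\sum_{j\le N}\Psi(Z_j')\Psi(Z_j')^T$. The matrix Chernoff inequality (Tropp, 2012) states that its least eigenvalue is below $\frac12$ with probability at most $\dim(\Psi)\exp\{-N/(8R)\}$. This is at most $t^{-\alpha}$.

Write $r=r_1+r_2$, where $r_1$ collects the terms of Lemma 2.1(a) with $\lambda_i\ge y$. Then
$$\|r_2\|^2\le\sum_i\min(y,\Lambda_i)\le A(t/\log t)^{1-\alpha}.$$
When $G_N\succeq\frac12\mathrm{Id}$, approximate $r(\cdot,z)$ by
$$\frac1N\sum_{j\le N}r(\cdot,Z_j')\,\Psi(Z_j')^TG_N^{-1}\Psi(z)\in V_t.$$
This operation reproduces $r_1$ exactly. Its error is therefore at most
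$$\|r_2\|+2\Big\|\frac1N\sum_jr_2(\cdot,Z_j')\Psi(Z_j')\Big\|.$$
The summands are independent and centred, so the last norm has second moment at most $R\|r_2\|^2/N$.

The other side is symmetric. Hence $\rho(t)\le A(t/\log t)^{1-\alpha}$ for $t\ge2$. For $\alpha\le3$, (A7) is then at most $Ad^{-(\alpha+1)}(\log d)^\alpha$. Take $d$ to be $\varepsilon^{-2/(\alpha+1)}$ times a suitable power of $\log(1/\varepsilon)$, and apply Markov's inequality. $\square$

## D. Proofs for Section 5

*Proof of Theorem 5.1.* Let $u_i^T$ be the rows of $U$. The marginal densities of (5), with respect to $d\beta$ and $G$, are proportional to
$$\frac{\exp(\beta^T\mu-\frac12\beta^T\Sigma_0^{-1}\beta)}{\prod_i\cosh(u_i^T\beta/2)}\qquad\text{and}\qquad\det J(\omega)^{-1/2}\exp\{\tfrac12\mu^TJ(\omega)^{-1}\mu\}.$$
Divide the joint density by the square roots of the marginal densities. This shows that the $\sqrt{\lambda_i}$ are the singular values of a kernel, between $L^2(d\beta)$ and $L^2(G)$, of the form
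$$f_1(\beta)\,f_2(\omega)\exp\{-\tfrac12\beta^TU^T\operatorname{diag}(\omega)U\beta\},$$
where $0\le f_1(\beta)\le A\exp(-a|\beta|^2)$ and $0\le f_2(\omega)\le A(1+|\omega|)^{p/4}$.

A Pólya-Gamma$(1,0)$ variable is a sum of independent exponential variables with summable means, so it has a finite exponential moment. Restricting the kernel to $\{|\beta|^2\le R,\ |\omega|\le R\}$ therefore changes it by at most $A\exp(-aR)$ in Hilbert–Schmidt norm.

On this set the exponent lies in $[-A_1R^2,0]$, for a constant $A_1\ge1$. Replace the exponential by its Taylor polynomial of degree $k=\lceil\mathrm e^2A_1R^2\rceil$, which has uniform error at most $\exp(-k)$ there. The result is a polynomial in $\beta$ of degree at most $2k$, so the new kernel has rank at most $(2k+1)^p$.

Thus $\sqrt{\lambda_i}\le A\exp(-aR)$ whenever $R\ge1$ and $i\ge AR^{2p}$, which is the stated eigenvalue bound. Since $r>0$ everywhere, only constants are fixed by $K$, and hence $\lambda_1<1$. The chain therefore has an envelope with $D(M)=O((\log M)^{2p+1})$, and Corollary 3.1(b) gives the cost. $\square$
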